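\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newenvironment{cpf}{\begin{trivlist}\item[]{\em Proof of claim. }}{$\hfill\diamond$\end{trivlist}}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathsf T}
\newcommand{\G}{\mathcal G}
\newcommand{\X}{\mathcal X}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\trace}{trace}

\title{Sparse PCA with a rank-free exponent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse PCA asks for $d$ principal components that together use at most $s$ of $n$ features. In the published exact algorithms for covariance matrices of rank $r$, the exponent of $n$ grows with $r$. We remove the rank from this exponent. For an integer matrix with $L$-bit entries, we find a global optimum in time $(rs)^{O(d^2r)}(nL)^{O(d^2)}$, with no assumption on eigenvalue gaps. A reduction from $k$-SUM indicates that the exponent must still grow with $d$. For real matrices and arbitrary sparsity, we also lower the number of candidate supports from $O(n^{(r^2+r)/2})$ to $O(n^{d(r-d)+1})$.
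\end{abstract}

\emph{Key words:} principal component analysis; sparsity; low rank; global optimum; parameterized complexity

\section{Introduction}

Principal component analysis summarizes $n$ features by $d$ orthonormal linear combinations of largest total variance. These are leading eigenvectors of the covariance matrix. They are easy to compute, but as a rule every feature takes part in them. Allowing only $s$ features gives a more readable summary and a much harder problem. This paper concerns the cost of solving that problem exactly when the covariance matrix has low rank.

\subsection{Sparse PCA}

Let $K$ be a positive semidefinite $n\times n$ matrix of rank $r$, and let $d\le s<n$. We study
\begin{equation}\label{spca}\tag{SPCA}
\max\{\trace(X^\T KX): X\in\R^{n\times d},\ X^\T X=I_d,\ X\text{ has at most $s$ nonzero rows}\}.
\end{equation}
If $d\ge r$, the $s$ largest diagonal entries of $K$ give an optimal support. We therefore assume $d<r$.

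The problem is NP-hard already for $d=1$ \cite{Mag}. For $d=1$ and fixed $r$, Asteris, Papailiopoulos and Karystinos \cite{APK} list $O(n^r)$ supports that include an optimal one. Del Pia \cite[Theorem~1]{DP} proved polynomial solvability for every $d$, with $O(n^{d(r^2+r)})$ candidate supports. The best published bound that we know for general $d$ is $O(n^{(r^2+r)/2})$ candidates, due to Han, Li and Li \cite{HLL}. The model with a separate sparsity bound for each component behaves differently: it is NP-hard for $r=d=2$ \cite{DZ}.

In all the bounds above, each increase of the rank costs further powers of $n$. Our main result shows that powers of $rs$ suffice.

\begin{theorem}\label{main}
For $0<\varepsilon\le1/2$, a feasible solution to \ref{spca} of value at least $1-\varepsilon$ times the optimum can be found in time
$(rs)^{O(d^2r)}\,(n\log(2/\varepsilon))^{O(d^2)}$.
If the entries of $K$ are integers of absolute value at most $2^L$, with $L\ge1$, then an optimal solution can be found in time
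\[
(rs)^{O(d^2r)}\,(nL)^{O(d^2)}.
\]
The implied constants are absolute.
\end{theorem}

Thus, for each fixed $d$, \ref{spca} is fixed-parameter tractable in $r+s$. It is solved in time polynomial in $n$ and $L$ whenever $r\log(rs)=O(\log n)$. This covers polylogarithmic sparsity together with rank up to $\log n/\log\log n$, where the earlier bounds and exhaustive search are superpolynomial.

Our second theorem is much simpler. It improves the bounds of \cite{DP,HLL} for all $s$ and all real inputs, and it agrees with \cite{APK} when $d=1$.

\begin{theorem}\label{second}
For fixed $r$, \ref{spca} can be solved in time $O(n^{d(r-d)+2})$ by examining $O(n^{d(r-d)+1})$ candidate supports.
\end{theorem}

One should not expect to remove $d$ from the exponent as well. The $k$-SUM problem asks whether a set of $n$ integers has $k$ elements with sum zero. Under the exponential time hypothesis it has no $n^{o(k)}$-time algorithm, even for integers with $O(k\log n)$ bits \cite{PW}.

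\begin{proposition}\label{hard}
The $(d+1)$-SUM problem reduces in polynomial time to \ref{spca} with an integer $n\times n$ matrix, $s=d+1$ and $r\le d+1$.
\end{proposition}

Theorem~\ref{second} is proved first, in Section~\ref{sec second}, because it serves as a subroutine. Theorem~\ref{main} is proved in Sections~\ref{sec track} and~\ref{sec main}, and Proposition~\ref{hard} in Section~\ref{sec hard}.

\subsection{Techniques}

As in \cite{APK,DP}, we view the features as vectors in $\R^r$. An optimal support consists of the $s$ vectors with the longest projections on some $d$-dimensional subspace. Theorem~\ref{second} lists all sets of this form. It uses sign conditions on the space of subspaces, as Fomin, Golovach, Panolan and Simonov \cite{FGPS} did for PCA with outliers.

Theorem~\ref{main} also uses the fact that no exchange of two features improves an optimal support. Since the subspace can adjust after an exchange, features are selected with a margin. Such margins are known from Hartigan's method for $k$-means \cite{TV}. We approach the optimal subspace at finer and finer scales, and discard the candidates that lack the margin. The sums of the normalized gradients of the selected features are bounded, and they are well separated for distant survivors. Hence there are few survivors. This argument needs a bound on curvature, which we obtain by guessing $O(d)$ features. Only guesses of features cost powers of $n$.

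Distances must be measured in a norm that depends on the unknown optimal support, and this norm degenerates when eigenvalues are close. We learn it in $d$ stages, adding one eigenvector at a time.

\subsection{Computational model and scope}

As in \cite{DP}, time counts operations on real numbers, and an exact eigenvalue decomposition of order $m$ costs $O(m^3)$. We also allow square roots. To \emph{guess} an object means to branch over a list that contains it. A branch is abandoned if it meets an undefined operation or exceeds the time bound proved for correct guesses. The best support over all branches is returned.

Theorem~\ref{main} is not meant for implementation. Its constants are large, and it beats Theorem~\ref{second} only when $r$ is large relative to $d$, and $s$ is at most a small power of $n$. We do not know whether $O(d^2)$ can be lowered to $O(d)$, or whether the dependence on $L$ can be removed.

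\section{Some useful lemmas}

Factor $K=RR^\T$ with $R\in\R^{n\times r}$, and let $p_j^\T$ be the $j$th row of $R$. Let $\G_a$ be the set of orthogonal projectors of rank $a$ in $\R^r$, and write $P^\perp=I-P$. With the trace inner product, define
\[
A_j=p_jp_j^\T,\quad M_S=\sum_{j\in S}A_j,\quad f_j(P)=\ip{A_j}{P},\quad \Phi_a(M)=\max_{P\in\G_a}\ip MP .
\]
The maximum is the sum of the $a$ largest eigenvalues of the symmetric matrix $M$, and a maximizer is called a \emph{leading projector}. In particular, one eigenvalue decomposition optimizes an affine function over $\G_a$. By \cite[Lemma~1 and Claim~1]{DP}, the best value of \ref{spca} on a support $S$ of size $s$ is $\Phi_d(M_S)$. So we only have to find $S$.

Let $M$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ and a leading projector $P_*\in\G_a$. Let $\lambda\in[\lambda_{a+1},\lambda_a]$, and let $N=|M-\lambda I|$ be the matrix absolute value. The \emph{loss} of $P\in\G_a$ is
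\begin{equation}\label{loss}
\ell(P):=\ip{M}{P_*-P}=\ip{NP_*}{P^\perp}+\ip{NP_*^\perp}{P}=\|(P-P_*)N^{1/2}\|_F^2 .
\end{equation}
For $D\succ0$ we use the Euclidean norm on $r\times r$ matrices given by
\[
\|X\|_D^2=\tfrac12\|D^{1/2}X\|_F^2+\tfrac12\|XD^{1/2}\|_F^2,
\]
and we denote its dual by $\|\cdot\|_D^*$. If $X$ is symmetric, then $\|X\|_D=\|XD^{1/2}\|_F$. If $D\succeq I$, then $\|X\|_F\le\|X\|_D$. In that case submultiplicativity of $\|\cdot\|_F$ and duality give
\begin{equation}\label{prod}
\|XY\|_D\le2\|X\|_D\|Y\|_D,\qquad \max\{\|XY\|_D^*,\|YX\|_D^*\}\le2\|X\|_D^*\|Y\|_D .
\end{equation}

A \emph{$c$-spanner} of a finite family in $\R^m$ is a subfamily of at most $m$ vectors that expresses every member with coefficients in $[-c,c]$. A basis of maximum volume is a $1$-spanner, and a $2$-spanner can be computed in polynomial time \cite{AK}.

We call $S$ \emph{$(a,\eta)$-stable} if $\Phi_a(M_S+A_j-A_i)\le\Phi_a(M_S)+\eta$ for all $i\in S$ and $j\notin S$. In terms of the loss of $M_S$, this says that
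\begin{equation}\label{stable}
f_j-f_i\le\ell+\eta\quad\text{on }\G_a,\qquad i\in S,\ j\notin S .
\end{equation}

\begin{lemma}\label{interlace}
Let $S$ be an optimal support, and let $\lambda_1\ge\dots\ge\lambda_r$ be the eigenvalues of $M_S$. Then $S$ is $(a,\lambda_{a+1}-\lambda_{d+1})$-stable for $0\le a\le d$.
\end{lemma}

\begin{proof}
Let $M'=M_S+A_j-A_i$. Since $M'\succeq M_S-A_i$, interlacing gives $\lambda_c(M')\ge\lambda_{c+1}$. By optimality,
\[
\Phi_a(M')=\Phi_d(M')-\sum_{c=a+1}^d\lambda_c(M')\le\Phi_d(M_S)-\sum_{c=a+1}^{d}\lambda_{c+1}=\Phi_a(M_S)+\lambda_{a+1}-\lambda_{d+1}.\qedhere
\]
\end{proof}

\begin{lemma}\label{net}
Let $D\succ0$, $\delta>0$ and $0<\zeta\le1$, and let $P_0$ be an orthogonal projector of rank at most $a$. In time $(2r/\zeta)^{O(ar)}$ we can list elements of $\G_a$ so that every $P\in\G_a$ with $\|P-P_0\|_D\le\delta$ is within distance $\zeta\delta$ of the list.
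\end{lemma}

\begin{proof}
A singular value decomposition gives $(P-P_0)D^{1/2}=\delta Y_1Y_2^\T$ with $Y_1,Y_2\in[-1,1]^{r\times2a}$. Guessing their entries on a grid of mesh $\zeta/(8ar)$ gives $Y$ with $\|PD^{1/2}-Y\|_F\le\zeta\delta/2$. The function $P'\mapsto\|P'D^{1/2}-Y\|_F^2$ is affine on $\G_a$, so we can minimize it. A minimizer is within $\zeta\delta$ of $P$.
\end{proof}

The next lemma is our counting tool. Let $\X$ be a finite subset of a Euclidean space, and let $F$ and $g_j$, for $j$ in a finite set $J$, be real functions on $\X$. Let $\kappa\ge1$ and $\omega,\zeta>0$. Let $\mathcal V$ be a set of linear functionals of norm at most $\kappa$ whose span has dimension at most $m$. For $x\in\X$, put
\[
T(x)=\{j\in J:g_j(x)>\omega^2\},\qquad F_x=F+\sum_{j\in T(x)}g_j .
\]
We call $x$ \emph{admissible} if $|T(x)|\le s$ and there are $v_{j,x}\in\mathcal V$, for $j\in T(x)$, such that every $x'\in\X$ with $\Delta:=\|x'-x\|\ge\kappa\omega$ satisfies
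\begin{align}
g_j(x')&\ge g_j(x)+\sqrt{g_j(x)}\,\big(\ip{v_{j,x}}{x'-x}-\kappa\zeta\Delta\big),\qquad j\in T(x),\label{A1}\\
F_x(x')&\le F_x(x)-\Delta^2/4.\label{A2}
\end{align}

\begin{lemma}\label{pack}
If $\zeta\le1/(128\kappa^2s^2)$, then any set $\mathcal Y$ of admissible points with pairwise distances at least $16\kappa s\omega$ has at most $(1+64\kappa^2s^2)^m$ elements.
\end{lemma}

\begin{proof}
For $x\in\mathcal Y$, let $\phi_j(x)$ be the maximum of $0$ and the numbers
\[
\sqrt{g_j(y)}-\omega+\ip{v_{j,y}}{x-y}-\kappa\zeta\|x-y\|,\qquad y\in\mathcal Y\text{ with }j\in T(y).
\]
If $j\notin T(x)$, then \eqref{A1} at $y$ gives $\phi_j(x)=0$. If $j\in T(x)$, then $\phi_j(x)\ge\sqrt{g_j(x)}-\omega>0$. Let $\psi_j(x)=0$ in the first case, and let $\psi_j(x)=v_{j,y}$ for a maximizing $y$ in the second. The sum $\Psi(x)=\sum_j\psi_j(x)$ has norm at most $\kappa s$.

Take distinct $x,x'\in\mathcal Y$ at distance $\Delta$. By the triangle inequality,
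\begin{equation}\label{subgrad}
\phi_j(x')\ge\phi_j(x)+\ip{\psi_j(x)}{x'-x}-\kappa\zeta\Delta .
\end{equation}
Adding the symmetric inequality gives $\ip{\psi_j(x)-\psi_j(x')}{x-x'}\ge-2\kappa\zeta\Delta$ for every $j$.

Adding \eqref{A2} at $x$ and at $x'$ gives
\[
\sum_{j\in T(x)\setminus T(x')}\big(g_j(x)-g_j(x')\big)+\sum_{j\in T(x')\setminus T(x)}\big(g_j(x')-g_j(x)\big)\ge\Delta^2/2 .
\]
By symmetry, assume that some $j\in T(x)\setminus T(x')$ has $g_j(x)-g_j(x')\ge\Delta^2/(4s)$. By \eqref{A1}, this difference is at most $2\kappa\Delta\sqrt{g_j(x)}$. Hence $\sqrt{g_j(x)}\ge\Delta/(8\kappa s)$, and $\phi_j(x)\ge\Delta/(16\kappa s)$. Both $\phi_j(x')$ and $\psi_j(x')$ vanish. Using \eqref{subgrad} for this $j$, and the previous bound for the rest of $T(x)\cup T(x')$, we get
\[
\ip{\Psi(x)-\Psi(x')}{x-x'}\ge\frac{\Delta}{16\kappa s}-4s\kappa\zeta\Delta\ge\frac{\Delta}{32\kappa s}.
\]
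So the points $\Psi(x)$ are $1/(32\kappa s)$-separated in a ball of radius $\kappa s$ and dimension at most $m$. Comparing volumes gives the bound.
\end{proof}

\section{Proof of Theorem~\ref{second}}\label{sec second}

For $P\in\G_d$, sort the indices by decreasing $f_j(P)$, breaking ties by increasing index. We call an initial segment of such an order a \emph{prefix}. If $(S,P)$ maximizes $\ip{M_S}{P}$, then the prefix of size $s$ at $P$ is also optimal. So it is enough to list the prefixes of size $s$.

Put $m=d(r-d)$. After one of $\binom rd$ permutations of the coordinates, the range of $P$ is spanned by the columns of $Y=\binom{I_d}{Z}$, where $Z$ has $m$ entries. We have $P=Y(Y^\T Y)^{-1}Y^\T$ and $\det(Y^\T Y)>0$. Thus $f_j(P)-f_i(P)$ has the sign of a polynomial in $Z$ of degree at most $2d$.

Guess the permutation and the last index $i$ of the prefix. The signs of these $n$ polynomials then determine the prefix. By \cite[Theorem~13.22]{BPR}, $n$ polynomials of degree at most $2d$ in $m$ variables have at most $n^m(2d)^{O(m)}$ sign vectors, which can be listed in time $n^{m+1}(2d)^{O(m)}$. We obtain at most $n^{m+1}(2d)^{O(m)}$ prefixes in time $n^{m+2}(2d)^{O(m)}$. Each is evaluated in time $O(nr^2)$, and the theorem follows.\qed

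\section{The tracking problem}\label{sec track}

In this section we locate the leading projector of an unknown stable set, given a rough estimate of the norm in \eqref{loss}.

\begin{proposition}\label{track}
Suppose we are given $p_1,\dots,p_n\in\R^r$, integers $1\le s\le n$ and $1\le a<r$, numbers $\eta>0$ and $\beta\ge2$, an orthogonal projector $P_-$ of rank at most $a$, and $D\succ0$ with smallest eigenvalue $\nu$. In time
\[
(\beta rs)^{O(ar)}\,\big(n\log(2+\nu/\eta)\big)^{O(a)}
\]
we can list elements of $\G_a$ with the following property. Let $S$ be an $(a,\eta)$-stable set of size $s$. Let $M_S$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_r$ and leading projector $P_*\in\G_a$, and put $N=|M_S-\frac12(\lambda_a+\lambda_{a+1})I|$. If
\[
D\preceq N\preceq\beta D\qquad\text{and}\qquad\|P_--P_*\|_D^2\le\beta\nu,
\]
then the list contains a $P$ with $\|P-P_*\|_N^2\le\eta$.
\end{proposition}

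\subsection{A few features control the curvature}\label{sec curv}

In this subsection $N\succeq I$ commutes with $P_*\in\G_a$, the norm is $\|\cdot\|=\|\cdot\|_N$, and $c_0>0$ is a small absolute constant. Choose an orthonormal basis in which $P_*=\operatorname{diag}(I_a,0)$ and $N=\operatorname{diag}(N_1,N_2)$ is diagonal. We identify a block with the $r\times r$ matrix obtained by padding it with zeros.

For $Z\in\R^{(r-a)\times a}$, let $P$ project on the range of $\binom IZ$. Put
\[
X=Z(I+Z^\T Z)^{-1/2}=(I+ZZ^\T)^{-1/2}Z,\qquad E=Z(I+Z^\T Z)^{-1}.
\]
Then $\xi:=P-P_*=\left(\begin{smallmatrix}-X^\T X&E^\T\\E&XX^\T\end{smallmatrix}\right)$. Suppose that $\|Z\|=O(c_0)$. By \eqref{prod} and power series, multiplying a matrix by one of the powers of $I+Z^\T Z$ or $I+ZZ^\T$ used here changes it by $O(\|Z\|^2)$ times its norm, in both $\|\cdot\|$ and $\|\cdot\|^*$. In particular $\|Z\|$, $\|X\|$, $\|E\|$ and $\|\xi\|$ agree up to constant factors. Every $P\in\G_a$ with $\|\xi\|\le c_0$ arises in this way, with $Z=P_{21}P_{11}^{-1}$. So does every $X$ with $\|X\|\le c_0$, with $Z=X(I-X^\T X)^{-1/2}$.

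For a symmetric matrix $B=\left(\begin{smallmatrix}Q&C^\T\\C&G\end{smallmatrix}\right)$ we obtain
\begin{equation}\label{expand}
\ip B\xi=2\ip C\xi-\chi,\qquad\text{where }\ \chi:=\ip{XQ-GX}{X}=\ip{ZQ-GZ}{E}.
\end{equation}
Write $[B,P]=BP-PB=P^\perp BP-(P^\perp BP)^\T$ and $H=GZ-ZQ$. Since
\[
P^\perp BP=\begin{pmatrix}-Z^\T\\I\end{pmatrix}(I+ZZ^\T)^{-1}\,(C+H-ZC^\T Z)\,(I+Z^\T Z)^{-1}\begin{pmatrix}I&Z^\T\end{pmatrix},
\]
the inequalities \eqref{prod} give
\begin{equation}\label{comm}
\big\|[B,\xi]-(H-H^\T)\big\|^*=O\big(\|\xi\|\,(\|C\|^*+\|H\|^*)\big).
\end{equation}
Note that $\|H-H^\T\|^*=\sqrt2\|H\|^*$.

\begin{lemma}\label{curv}
Let $p_0\in\R^r$, and let $B_j=p_jp_j^\T-p_0p_0^\T$ have blocks $Q_j,C_j,G_j$, for $j$ in a finite set $U$. Let $w_j>0$ satisfy $w_j\ge\|C_j\|^*$. There is $\Lambda\subseteq U$ with $|\Lambda|\le8a$ and the following property. Suppose that $\zeta\le c_0$, $P\in\G_a$, and $\xi=P-P_*$ satisfies
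\[
\|\xi\|\le\zeta\qquad\text{and}\qquad\|[B_b,\xi]\|^*\le\zeta w_b\quad\text{for all }b\in\Lambda .
\]
Then $\ip{B_j}{\xi}\ge2\ip{C_j}{\xi}-O(a^4)\,\zeta w_j\|\xi\|$ for all $j\in U$.
\end{lemma}

\begin{proof}
Split $p_j=(u_j,\rho_j)\in\R^a\times\R^{r-a}$, so that $Q_j=u_ju_j^\T-u_0u_0^\T$ and $G_j=\rho_j\rho_j^\T-\rho_0\rho_0^\T$. We first treat the two blocks separately. In both claims $U'$ is any nonempty subset of $U$, and $|\cdot|^*$ is the dual of a vector norm $|\cdot|$.

\begin{claim}\label{top}
There is $\Lambda'\subseteq U'$ with $|\Lambda'|\le4a$ such that, for every norm $|x|^2=\sum_c\gamma_cx_c^2$ on $\R^a$, every $x$ and every $j\in U'$,
\[
x^\T Q_jx/w_j\le O(a^3)\,|x|\max_{b\in\Lambda'}|Q_bx|^*/w_b .
\]
\end{claim}

\begin{cpf}
For each coordinate $c$, put $q_j^c=\pm u_j-u_0$, with the sign chosen so that $\pm u_{jc}u_{0c}\ge0$. For $e\in\{1/2,1\}$, let $\Lambda_e$ index a $1$-spanner of the vectors $u_j/w_j^e$ modulo $\R u_0$. Then $q_j^c/w_j^e$ is a combination of the $q_b^c/w_b^e$, $b\in\Lambda_e$, with coefficients in $[-1,1]$, plus a vector $t_ju_0$. For each pair $(c,e)$, add an index that maximizes $|t_j|$. This gives a set $\Lambda'$ of at most $4a$ indices. Every $q_j^c/w_j^e$ is now a combination of at most $a+1$ vectors $q_b^c/w_b^e$, $b\in\Lambda'$, with coefficients in $[-2,2]$.

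Given the norm, choose $c$ to maximize $u_{0c}^2/\gamma_c$. Fix $j$, and put $q=q_j^c$ and $h=q+2u_0$. Since $|h_c|\ge|u_{0c}|$, we have $|u_0|^*\le\sqrt a\,|h|^*$, and so $|q|^*\le3\sqrt a\,|h|^*$. From $2Q_j=qh^\T+hq^\T$ we get
\[
|h|^*\,|q^\T x|\le2|Q_jx|^*+|q|^*\,|h^\T x| .
\]
Multiply by $|q^\T x|$, and use $|q^\T x|\le|q|^*|x|$ and $(q^\T x)(h^\T x)=x^\T Q_jx$. This yields
\[
(q^\T x)^2\le9\sqrt a\,|x|\,|Q_jx|^*,
\]
which is trivial if $h=0$, as then $q=0$. Since $x^\T Q_jx=(q^\T x)^2+2(u_0^\T x)(q^\T x)$, also
\[
2|(u_0^\T x)(q^\T x)|\le10\sqrt a\,|x|\,|Q_jx|^* .
\]
Apply these two bounds to the indices in $\Lambda'$. For general $j$, the combination with $e=1/2$ then bounds $(q^\T x)^2/w_j$, and the one with $e=1$ bounds $(u_0^\T x)(q^\T x)/w_j$.
\end{cpf}

\begin{claim}\label{bottom}
For every Euclidean norm $|\cdot|$ on $\R^{r-a}$ there is $\Lambda'\subseteq U'$ with $|\Lambda'|\le2$ such that, for every $z$ and every $j\in U'$,
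\[
-z^\T G_jz/w_j\le5\,|z|\max_{b\in\Lambda'}|G_bz|^*/w_b .
\]
\end{claim}

\begin{cpf}
This is clear if $\rho_0=0$. Otherwise, change coordinates and rescale so that the norm is standard and $|\rho_0|=1$. Put $\alpha_0=|\rho_0^\T z|\le|z|$, $\alpha_j=|\rho_j^\T z|$ and $\theta_j=\min\{1,|\rho_j|\}$. Let $\mu_j$ be the distance from $\rho_0$ to $\R\rho_j$. Projecting $\rho_0$ on $\R\rho_j$ gives $\alpha_j\ge\theta_j(\alpha_0-\mu_j|z|)$. Hence $\alpha_j^2\ge\theta_j^2(\alpha_0^2-2\mu_j\alpha_0|z|)$, and
\[
-z^\T G_jz=\alpha_0^2-\alpha_j^2\le2(1-\theta_j)\alpha_0^2+2\mu_j\alpha_0|z| .
\]
Projecting $G_jz$ on $\rho_j^\perp$ gives $\mu_j\alpha_0\le|G_jz|$. If $\theta_j<1$, then $\alpha_0-\theta_j\alpha_j\le|G_jz|$, so
\[
(1-\theta_j)\alpha_0^2\le\alpha_0|G_jz|+\theta_j\alpha_0(\alpha_j-\alpha_0)\le\tfrac32|z|\,|G_jz| .
\]
Here we used $\alpha_0(\alpha_j-\alpha_0)\le\frac12(\alpha_j^2-\alpha_0^2)=\frac12z^\T G_jz$. It now suffices to take one index that maximizes $(1-\theta_j)/w_j$ and one that maximizes $\mu_j/w_j$.
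\end{cpf}

The matrix $N^{-1/2}B_jN^{-1/2}$ has at most one positive and at most one negative eigenvalue. Since $N\succeq I$, its off-diagonal part has spectral norm at most $\|C_j\|^*\le w_j$. By Weyl's inequalities, its block-diagonal part has at most one eigenvalue above $w_j$ and at most one below $-w_j$. So we can assign each $j$ to one of four types:
\[
\begin{array}{ll}
\text{(1) }-w_jN_2\preceq G_j\preceq w_jN_2,&\text{(3) }Q_j\succeq-w_jN_1\text{ and }G_j\preceq w_jN_2,\\[2pt]
\text{(2) }-w_jN_1\preceq Q_j\preceq w_jN_1,\qquad&\text{(4) }Q_j\preceq w_jN_1\text{ and }G_j\succeq-w_jN_2 .
\end{array}
\]
We choose members of $\Lambda$ within each type, independently of $P$. Put $\tau=\zeta\|\xi\|$. By \eqref{expand}, we must show $\chi_j\le O(a^4)\tau w_j$. Note that $\ip{XN_1}{X}+\ip{N_2X}{X}=2\|X\|^2=O(\tau)$. By \eqref{comm} and \eqref{expand}, every $b\in\Lambda$ satisfies
\[
\|ZQ_b-G_bZ\|^*=O(\zeta w_b)\qquad\text{and}\qquad|\chi_b|=O(\tau w_b).
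\]

\emph{Type 1.} Take the indices from Claim~\ref{top}. For this type $\|G_jY\|^*\le2w_j\|Y\|$ for all $Y\in\R^{(r-a)\times a}$. Hence $\|ZQ_b\|^*$, and then $\|XQ_b\|^*$, are $O(\zeta w_b)$. Now $\|X\|^2$ is a sum over the rows of $X$ of squared norms of the form allowed in Claim~\ref{top}. Applying the claim to each row and using Cauchy--Schwarz, we get
\[
\ip{XQ_j}{X}/w_j\le O(a^3)\|X\|\sum_b\|XQ_b\|^*/w_b=O(a^4\tau).
\]
Also $|\ip{G_jX}{X}|=O(\tau w_j)$.

\emph{Type 2.} Take two indices from Claim~\ref{bottom} for the norm of each of the $a$ columns. In the same way, $\|G_bX\|^*=O(\zeta w_b)$. Summing over the columns gives $-\ip{G_jX}{X}\le O(a\tau w_j)$. Also $|\ip{XQ_j}{X}|=O(\tau w_j)$.

\emph{Type 3.} The matrices $\Sigma_j=N_1+Q_j/w_j$ and $\Gamma_j=N_2-G_j/w_j$ are positive semidefinite, and
\[
\chi_j/w_j+2\|X\|^2=\ip{X\Sigma_j}{X}+\ip{\Gamma_jX}{X}.
\]
For $j\in\Lambda$, both terms on the right are therefore $O(\tau)$. Write each $\Sigma_j$ as a sum of $a$ matrices $vv^\T$, and take a $1$-spanner of all these vectors $v$. Its members come from at most $a$ indices $b$, and $\Sigma_j\preceq a^2\sum_b\Sigma_b$, with repetitions counted. This bounds the first term by $O(a^3\tau)$ for all $j$.

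For the second term, let $e=N_2^{-1}\rho_0$, and take one more index $b$, maximizing $e^\T\Gamma_be$. Any $z$ is a multiple of $e$ plus a vector $z'$ with $\rho_0^\T z'=0$ and $z'^\T N_2z'\le z^\T N_2z$. We have $z'^\T\Gamma_jz'\le z'^\T N_2z'$ for all $j$. The triangle inequality gives
\[
(z^\T\Gamma_jz)^{1/2}\le(z^\T\Gamma_bz)^{1/2}+2(z^\T N_2z)^{1/2}.
\]
Applied to the columns of $X$, this yields $\ip{\Gamma_jX}{X}=O(\tau)$.

\emph{Type 4.} Here $\chi_j\le2w_j\|X\|^2$, and no index is needed.

In total we used at most $4a+2a+a+1\le8a$ indices.
\end{proof}

\subsection{Proof of Proposition~\ref{track}}

Rescale so that $\nu=1$, and fix $S$ as in the statement. Its loss is $\ell(P)=\|P-P_*\|_N^2$. We now write $\|\cdot\|$ for $\|\cdot\|_D$, which is within a factor $\sqrt\beta$ of $\|\cdot\|_N$. The notation $x\lesssim y$ means $x\le(\beta rs)^cy$ for an absolute constant $c$.

The algorithm has two parameters, $\kappa=(\beta rs)^{c_1}$ and $\zeta=(\beta rs)^{-c_2}$. No implied constant in $\lesssim$ depends on them. We choose the absolute constant $c_1$ large enough, and then $c_2$ large enough in terms of $c_1$.

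By Lemma~\ref{net}, guess $P_0\in\G_a$ with $\ell(P_0)\le\zeta^2$. For $t=\zeta^2,\zeta^2/2,\dots$ we build lists $\mathcal L_t\subseteq\{P\in\G_a:\|P-P_0\|\le2\zeta\}$, starting from $\{P_0\}$. We maintain that either $P_*$ has already been output, or $\mathcal L_t$ contains a $\bar P$ with $\ell(\bar P)\le t$. As soon as $t\le\eta$, we output $\mathcal L_t$ and stop. Consider a round with $t>\eta$, and fix such a $\bar P$.

\paragraph{A reference feature.}
The function $h_{P,t}(P')=2\beta\|P'-P\|^2+3t$ is affine on $\G_a$. If $\ell(P)\le t$, then $\ell+t\le h_{P,t}\lesssim\ell+t$. For each $P\in\mathcal L_t$, we form the set of indices $i$ for which the statement
\begin{equation}\label{test}
f_i-f_j\le h_{P,t}\quad\text{on }\G_a
\end{equation}
fails for at least $n-s$ indices $j$. We output a leading projector for this set.

Take $P=\bar P$. If $i\notin S$, then \eqref{test} holds for all $j\in S\cup\{i\}$ by \eqref{stable}, so $i$ is not in the set. If \eqref{test} fails for all $i\in S$ and $j\notin S$, then the set is $S$ and we have output $P_*$. We may thus assume that \eqref{test} holds for some $i_0\in S$ and $j_0\notin S$.

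Guess $i_0$, and put $B_j=A_j-A_{i_0}$ and $g_j=f_j-f_{i_0}$. By \eqref{stable} and the identity $-g_j=(f_{i_0}-f_{j_0})+(f_{j_0}-f_j)$,
\begin{equation}\label{sides}
g_j\le\ell+t\quad(j\notin S),\qquad -g_j\lesssim\ell+t\quad(j\in S).
\end{equation}
Compute the set $T_0$ of indices $j$ for which $g_j\le h_{P_0,1}$ fails somewhere on $\G_a$. Then $T_0\subseteq S$, and $|g_j|\lesssim\ell+1$ for $j\in U:=S\setminus T_0$. Put
\[
\delta=\sqrt t,\qquad\omega=\delta/\zeta\le1,\qquad w_j=\max\{g_j(\bar P),\omega^2\}^{1/2}.
\]
Let $Q_j,C_j,G_j$ be the blocks of $B_j$ at $P_*$, as in Section~\ref{sec curv}.

\begin{claim}\label{margin}
For $j\in U$,
\[
\|C_j\|^*\lesssim w_j,\qquad\|[B_j,\bar P-P_*]\|^*\lesssim\delta,\qquad|g_j(\bar P)-g_j(P_*)-2\ip{C_j}{\bar P-P_*}|\lesssim t .
\]
\end{claim}

\begin{cpf}
Averaging \eqref{expand} over $X$ and $-X$ gives $|\ip{XQ_j-G_jX}{X}|\lesssim1$ whenever $\|X\|_N\le c_0$. The map $X\mapsto XQ_j-G_jX$ is self-adjoint, so $\|XQ_j-G_jX\|^*\lesssim\|X\|$ for all $X$. This proves the third bound.

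Let $\mu=\max\{g_j(P_*),t\}\lesssim1$. By \eqref{expand} and \eqref{sides}, we have $-\ip{C_j}{E}\lesssim\mu+\|Z\|_N^2$ whenever $\|Z\|_N\le c_0$. Choose $Z$ with $\|Z\|_N=\min\{\sqrt\mu,c_0\}$ and $-\ip{C_j}{Z}=\|C_j\|_N^*\|Z\|_N$. Since $\|E-Z\|_N\le\|Z\|_N/2$, we get $\|C_j\|^*\lesssim\sqrt\mu$. The second bound now follows from \eqref{comm}. The third bound gives $\mu\lesssim w_j^2+\delta\sqrt\mu$. Hence $\mu\lesssim w_j^2$, which proves the first.
\end{cpf}

\paragraph{Splitting the list.}
Let $\Lambda$ be given by Lemma~\ref{curv} for $U$ and $p_0=p_{i_0}$, with the weights $w_j$ multiplied by the implied factor in Claim~\ref{margin}. Guess $\Lambda$. For each $b\in\Lambda$, guess a number $\tilde w_b\in[w_b/2,w_b]$ and a matrix $W_b$ with $\|[B_b,\bar P]-W_b\|^*\le\zeta\tilde w_b$.

As $\omega\le w_b\lesssim1$, there are $O(\log(\kappa/\eta))$ choices of $\tilde w_b$. The matrix $[B_b,\bar P]$ has dual norm $\lesssim w_b$ by Claim~\ref{margin}. It lies in the known space $\{p_by^\T-yp_b^\T+p_{i_0}z^\T-zp_{i_0}^\T:y,z\in\R^r\}$, of dimension at most $2r$. So there are $(\beta rs)^{O(r)}$ choices of $W_b$. Define
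\[
\X=\{P\in\mathcal L_t:\|[B_b,P]-W_b\|^*\le\zeta\tilde w_b\text{ for all }b\in\Lambda\}.
\]
We use the setting of Lemma~\ref{pack} with $J=\{1,\dots,n\}\setminus T_0$ and $F=sf_{i_0}+\sum_{j\in T_0}g_j$. For $\mathcal V$ we take a $\zeta$-net, of size $(\beta rs)^{O(ar)}$, of the dual ball of radius $\kappa$ in the $ar$-dimensional space $\{YP_0:Y\in\R^{r\times r}\}$. Admissibility can then be tested by enumeration.

\begin{claim}\label{adm}
For the correct guesses, $\bar P$ is an admissible point of $\X$.
\end{claim}

\begin{cpf}
Clearly $\bar P\in\X$. For $j\notin S$ we have $g_j(\bar P)\le2t\le\omega^2$, so $T(\bar P)\subseteq U$.

Let $P\in\X$ with $\Delta=\|P-\bar P\|\ge\kappa\omega$. Then $\|P-P_*\|\le\min\{3\zeta,2\Delta\}$. Since $\delta\le\zeta w_b$, Claim~\ref{margin} gives $\|[B_b,P-P_*]\|^*\lesssim\zeta w_b$ for $b\in\Lambda$. So Lemma~\ref{curv} applies with a parameter that is $\lesssim\zeta$. We combine it with the third bound of Claim~\ref{margin}, with $t\le\zeta w_j\Delta$, and with
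\[
\|C_j-C_jP_0\|^*=\|C_j(P_*-P_0)\|^*\lesssim\zeta w_j .
\]
The result is
\begin{equation}\label{linear}
g_j(\bar P)+2\ip{C_jP_0}{P-\bar P}-g_j(P)\lesssim\zeta w_j\Delta,\qquad j\in U .
\end{equation}
Since $\|C_jP_0\|^*\lesssim w_j$, an element of $\mathcal V$ nearest to $2C_jP_0/w_j$ satisfies \eqref{A1}.

For $j\in U\setminus T(\bar P)$ we have $w_j=\omega$, so \eqref{linear} gives $g_j(\bar P)-g_j(P)\lesssim\omega\Delta$. Moreover, $F+\sum_{j\in U}g_j=\Phi_a(M_S)-\ell$ and $\ell(P)-\ell(\bar P)\ge\Delta^2/2-2t$. Therefore
\[
F_{\bar P}(P)-F_{\bar P}(\bar P)+\Delta^2/2\lesssim\omega\Delta\le\Delta^2/\kappa,
\]
which gives \eqref{A2}.
\end{cpf}

\paragraph{The next list.}
For each guess, select a maximal $16\kappa s\omega$-separated set of admissible points. By Claim~\ref{adm}, some selected point is within $17\kappa s\omega$ of $P_*$. Around each selected point, apply Lemma~\ref{net} with this radius and with precision $\delta/(2\sqrt\beta)$. Let $\mathcal L_{t/2}$ be the union of the results over all the guesses of this round, restricted to distance at most $2\zeta$ from $P_0$. It contains a point of loss at most $t/2$.

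A round has $(\beta rs)^{O(ar)}(n\log(2+1/\eta))^{O(a)}$ guesses. By Lemmas~\ref{net} and~\ref{pack}, each contributes $(\beta rs)^{O(ar)}$ points. This bound on $|\mathcal L_{t/2}|$ does not involve $|\mathcal L_t|$, so the sizes do not compound over the rounds. The work in a round is polynomial in these quantities, and there are $O(\log(2+1/\eta))$ rounds. Proposition~\ref{track} follows.\qed

\section{Proof of Theorem~\ref{main}}\label{sec main}

Rescale $K$ so that its largest diagonal entry is $1$. The optimal value then lies in $[1,s]$. Fix an optimal support $S$ that is a prefix in the sense of Section~\ref{sec second}. Let $M=M_S$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Fix a corresponding orthonormal eigenbasis, and let $P_a$ project on its first $a$ vectors. For $0\le a\le d$, put
\[
\eta_a=\lambda_{a+1}-\lambda_{d+1}+\varepsilon,\qquad N_a=|M-\lambda_{a+1}I|+\eta_aI .
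\]
With $\gamma_a=\lambda_a-\lambda_{a+1}$, we have
\begin{equation}\label{step}
\eta_{a-1}=\eta_a+\gamma_a,\qquad N_{a-1}=N_a+2\gamma_aP_a^\perp .
\end{equation}
By Lemma~\ref{interlace}, $S$ is $(a,\eta_a)$-stable. For each $a$, guess a power of two $\tilde\eta_a\in[\eta_a,2\eta_a]$.

Starting from $\tilde P_0=0$, we guess $D_0,\tilde P_1,D_1,\dots,D_{d-1},\tilde P_d$ in this order, so that $\tilde P_a\in\G_a$ and
\begin{gather}
\|\tilde P_a-P_a\|_{N_{a-1}}^2\le\eta_a/(9r^2)\qquad(1\le a\le d),\label{I1}\\
\beta_a^{-1}N_a\preceq D_a\preceq\beta_aN_a\qquad(0\le a<d).\label{I2}
\end{gather}
Here $\beta_0=(rs)^{O(1)}$ comes from Claim~\ref{lower} below, and $\beta_a=(1+1/r)^{2a}\beta_0\le8\beta_0$. By \eqref{step}, condition \eqref{I1} implies $\|\tilde P_a-P_a\|_{N_a}^2\le\eta_a$. Hence $\tilde P_a$ has loss at most $\eta_a$, by \eqref{loss}. Both facts are trivial for $a=0$.

\subsection{The next projector}

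\begin{claim}\label{nextP}
Let $1\le a\le d$. Given $\tilde P_{a-1}$ and $D_{a-1}$, we can guess $\tilde P_a$ with at most one call to Proposition~\ref{track} and one call to Lemma~\ref{net}.
\end{claim}

\begin{cpf}
The smallest eigenvalue of $N_{a-1}$ is $\eta_{a-1}$, attained at the $a$th eigenvector. Thus $\|P_a-P_{a-1}\|^2_{N_{a-1}}=\eta_{a-1}$, and $\|\tilde P_{a-1}-P_a\|_{N_{a-1}}^2\le4\eta_{a-1}$. If $\gamma_a\le\eta_a$, this is at most $8\eta_a$, and we put $P=\tilde P_{a-1}$.

Otherwise $\gamma_a\le\eta_{a-1}\le2\gamma_a$. The matrix $N=|M-\frac12(\lambda_a+\lambda_{a+1})I|\succeq\frac12\gamma_aI$ then satisfies $N\preceq N_{a-1}\preceq6N$. Apply Proposition~\ref{track} with $P_-=\tilde P_{a-1}$, $D=D_{a-1}/(6\beta_{a-1})$, $\beta=6\beta_{a-1}^2$ and $\eta=\tilde\eta_a$. Its list contains a $P$ with $\|P-P_a\|_{N_{a-1}}^2\le12\eta_a$.

Guess the case and $P$. Lemma~\ref{net}, applied around $P$ with the matrix $D_{a-1}$ and $\zeta=(rs)^{-O(1)}$, gives \eqref{I1}.
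\end{cpf}

\subsection{The next norm}

Fix $0\le a<d$, and write $\tilde P=\tilde P_a$ and $\eta=\tilde\eta_a$. Let $W$ be the kernel of $\tilde P$, whose dimension is $r-a\ge2$. We write $\Gamma\approx\Gamma'$ if each of the two quadratic forms is at most $(rs)^{O(1)}$ times the other.

\begin{claim}\label{lower}
Given $\tilde P$, and with at most one call to Proposition~\ref{track}, we can guess $\Gamma'$ with
\[
\beta_0^{-1}\tilde P^\perp N_a\tilde P^\perp\preceq\Gamma'\preceq\beta_0\tilde P^\perp N_a\tilde P^\perp .
\]
The factor $\beta_0=(rs)^{O(1)}$ does not depend on $a$.
\end{claim}

\begin{cpf}
Put $\rho_j=\tilde P^\perp p_j$, and let $G=\sum_{j\in S}\rho_j\rho_j^\T$. We regard $G$, and the matrices built from it below, as operators on $W$. By \eqref{loss}, each unit vector $y\in W$ has $y^\T(M-\lambda_{a+1}I)P_ay\le\eta$. Consequently
\[
y^\T|M-\lambda_{a+1}I|y-2\eta\le y^\T(\lambda_{a+1}I-G)y\le y^\T|M-\lambda_{a+1}I|y .
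\]
Let $\mu_0=\lambda_{a+1}+6\eta$. If $\mu_0\le\mu\le\mu_0+(rs)^{O(1)}\eta$, it follows that $\mu I-G\succeq\eta I$ and that $\mu I-G\approx N_a$ on $W$. We will approximate $\mu I-G$ for one such $\mu$.

\emph{Undecided features.} By \eqref{stable}, $f_j(\tilde P)\le f_i(\tilde P)+2\eta$ for $i\in S$ and $j\notin S$. Let $\theta$ be the $s$th largest of the values $f_j(\tilde P)$, and put
\[
T=\{j:f_j(\tilde P)>\theta+2\eta\},\qquad J=\{j:|f_j(\tilde P)-\theta|\le2\eta\}.
\]
Then $T\subseteq S\subseteq T\cup J$. Take $i\in J\cap S$, $j\in J\setminus S$ and a unit vector $y\in W$. Since $S$ is $(a+1,\eta)$-stable,
\[
\ip{M+A_j-A_i}{\tilde P+yy^\T}\le\Phi_a(M)+\lambda_{a+1}+\eta .
\]
The term with $\tilde P$ is at least $\Phi_a(M)-5\eta$. With $\Gamma=\mu_0I-G$, we obtain
\begin{equation}\label{exchange}
\rho_j\rho_j^\T\preceq\Gamma+\rho_i\rho_i^\T,\qquad i\in J\cap S,\ j\in J\setminus S .
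\end{equation}

\emph{Peeling.} We use a device from robust coresets \cite{AHY}. Remove from $J$ a $2$-spanner of the vectors $\rho_j$, then a $2$-spanner of the rest, and so on, $s+1$ times. The set $\Pi$ of removed indices has at most $r(s+1)$ elements. The set $S\cap\Pi$ is a prefix for the vectors indexed by $\Pi$. By Section~\ref{sec second}, we can guess it in time $(rs)^{O(dr)}$.

Let $U=S\cap(J\setminus\Pi)$. We now know $S\setminus U$, and hence $|U|$. If $U$ is empty, we compute $N_a$ exactly. Otherwise fix $i\in U$ for the analysis. One of the $s+1$ spanners avoids $S$. By \eqref{exchange}, every $j\in J\setminus\Pi$ therefore satisfies $\rho_j\rho_j^\T\preceq4r^2(\Gamma+\rho_i\rho_i^\T)$. With $c=5r^2s$, the known matrix $G_0=\sum_{j\in S\setminus U}\rho_j\rho_j^\T$ satisfies
\begin{equation}\label{peel}
\Gamma\preceq\mu_0I-G_0\preceq c\,(\Gamma+\rho_i\rho_i^\T).
\end{equation}
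By Cauchy interlacing, the second largest eigenvalue of $G$ is at least $\lambda_{a+2}\ge\lambda_{d+1}\ge\lambda_{a+1}-\eta$. So some unit vector $y\in W$ has $\rho_i^\T y=0$ and $y^\T\Gamma y\le7\eta$. By \eqref{peel}, the known number $\mu=\lambda_{\max}(G_0)+7c\eta$ lies in $[\mu_0,\mu_0+7c\eta]$.

\emph{The last direction.} Put $\Gamma_0=\mu I-G_0\succ0$, $\hat\rho_j=\Gamma_0^{-1/2}\rho_j$ and $\hat M=\sum_{j\in U}\hat\rho_j\hat\rho_j^\T$. Then
\[
\mu I-G=\Gamma_0^{1/2}(I-\hat M)\Gamma_0^{1/2},
\]
so it remains to approximate $I-\hat M$. Its smallest eigenvalue $\sigma$ lies in $[\eta/\mu,1]$. Guess a power of two $\tilde\sigma\in[\sigma,2\sigma]$.

The inequalities \eqref{exchange} and \eqref{peel} remain true when $\mu_0$ is replaced by $\mu$, also inside $\Gamma$. The second gives $I-\hat M+\hat\rho_i\hat\rho_i^\T\succeq I/c$, so the other eigenvalues of $I-\hat M$ lie in $[1/c,1]$. The first says that $U$ is $(1,\sigma)$-stable among the vectors $\hat\rho_j$, $j\in J\setminus\Pi$.

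Guess whether $\sigma\ge1/(2c)$. If so, then $I-\hat M\approx I$. If not, the two largest eigenvalues of $\hat M$ differ by at least $1/(2c)$. Apply Proposition~\ref{track} to the vectors $\hat\rho_j$, $j\in J\setminus\Pi$, with projectors of rank one, sparsity $|U|$, $P_-=0$, $D=I/(4c)$, $\beta=4c$ and accuracy $\tilde\sigma$. Its list contains a $P$ with $\|P-\hat P\|_F^2\le4c\tilde\sigma$, where $\hat P$ is the leading projector of $\hat M$. The lengths of $P^\perp y$ and $\hat P^\perp y$ then differ by at most $\sqrt{4c\tilde\sigma}$ for each unit vector $y$. Hence
\[
I-\hat M\approx\hat P^\perp+\sigma I\approx P^\perp+\tilde\sigma I .
\]
In either case, multiplying our approximation by $\Gamma_0^{1/2}$ on both sides gives $\Gamma'$.
\end{cpf}

For $a=0$ we take $D_0=\Gamma'$. For $a\ge1$ we take $D_a=\tilde PD_{a-1}\tilde P+\Gamma'$, which is within a factor $\beta_{a-1}$ of
\[
N'=\tilde PN_{a-1}\tilde P+\tilde P^\perp N_a\tilde P^\perp .
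\]
The number $(x^\T N'x)^{1/2}$ is the length of the vector $(N_{a-1}^{1/2}\tilde Px,\ N_a^{1/2}\tilde P^\perp x)$. With $P_a$ in place of $\tilde P$, this length is $(x^\T N_ax)^{1/2}$, by \eqref{step}. By \eqref{I1}, the two vectors differ by at most
\[
\frac{\sqrt{2\eta_a}}{3r}\,\|x\|_2\le\frac{(x^\T N_ax)^{1/2}}{r+1}.
\]
Thus $N'$ is within a factor $(1+1/r)^2$ of $N_a$, and \eqref{I2} holds.

\subsection{Correctness and running time}

Each branch ends by returning the prefix of size $s$ at $\tilde P_d$. On the correct branch, its value is at least
\[
\ip{M}{\tilde P_d}\ge\Phi_d(M)-\eta_d=\Phi_d(M)-\varepsilon\ge(1-\varepsilon)\Phi_d(M).
\]

A branch makes at most $2d$ calls to Proposition~\ref{track}. In each, the projectors have rank at most $d$, the parameter $\beta$ is $(rs)^{O(1)}$, and $\nu/\eta\le(rs)^{O(1)}/\varepsilon$. A branch also makes $O(d)$ other guesses. Each call or guess has cost and branching factor at most $(rs)^{O(dr)}(n\log(2/\varepsilon))^{O(d)}$. Multiplying these bounds gives the first statement of the theorem.

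For the second statement, return to the unscaled integer matrix $K$. For any support $S'$ of size $s$, the characteristic polynomials of $M_{S'}$ and of the corresponding principal submatrix of $K$ agree up to a power of the variable. So $\Phi_d(M_{S'})$ is an algebraic integer. Its conjugates are among the $\binom rd\le r^d$ sums of $d$ eigenvalues of $M_{S'}$, and they lie in $[0,s2^L]$.

A nonzero difference of two such values is thus an algebraic integer of degree at most $r^{2d}$, whose conjugates have absolute value at most $s2^L$. The product of these conjugates is a nonzero integer. Hence the difference is at least $(s2^L)^{1-r^{2d}}$ in absolute value. With $\varepsilon=\frac12(s2^L)^{-r^{2d}}$, the returned support is therefore optimal. Finally, $\log(2/\varepsilon)=O(r^{2d}(L+\log s))$ and $d<r$, so the time is $(rs)^{O(d^2r)}(nL)^{O(d^2)}$.\qed

\section{Proof of Proposition~\ref{hard}}\label{sec hard}

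Let $x_1,\dots,x_n$ be distinct integers, and let $s=d+1$. Following Erickson \cite{Eri}, put $v_j=(1,x_j,\dots,x_j^{d-1},x_j^{d+1})$. The determinant of $s$ of these vectors is a nonzero Vandermonde determinant times the sum of the corresponding $x_j$.

Choose an integer $H\ge\max_j\|v_j\|_2$ of polynomial encoding length, and put $Z=4H(sH^2)^{d+1}$. Let $K$ be the Gram matrix of the integer vectors $p_j=\lceil Z/\|v_j\|_2\rceil v_j$, whose lengths lie in $[Z,Z+H]$. For $|S|=s$ we have $\Phi_d(M_S)=\trace M_S-\lambda_{\min}(M_S)$.

If $\sum_{j\in S}x_j=0$, then $M_S$ is singular and $\Phi_d(M_S)\ge sZ^2$. Otherwise $\sum_{j\in S}v_jv_j^\T$ has determinant at least $1$ and eigenvalues at most $sH^2$. Then $\lambda_{\min}(M_S)\ge(Z/H)^2(sH^2)^{-d}=4sZH$, and
\[
\Phi_d(M_S)\le s(Z+H)^2-4sZH<sZ^2 .
\]
So the optimal value is at least $sZ^2$ exactly when some $d+1$ of the integers sum to zero.\qed

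\end{document}
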